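\documentclass[aps,pra,onecolumn,notitlepage,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbb I}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\of}{\widehat{o_f}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}

\begin{document}

\title{A short proof of constant-depth global shadow estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimating fidelities on a large quantum processor calls for shallow measurement circuits. Zhang, You, Qin, Li, Eisert and Zhou showed that sparse Clifford-IQP circuits, which run in constant depth with feedforward, estimate all stabilizer-state fidelities with small bias and sub-exponential variance. Their proof treats bias and variance by two separate combinatorial analyses. Here we derive both from one operator identity and one elementary count of anticommuting Pauli operators on at most two qubits. The shorter argument also gives more for the same protocol. If each controlled-$Z$ gate is present with probability $\gamma\ln n/n$, then for every fixed $\gamma>2$ the bias is at most $n^{1-\gamma/2+o(1)}$ and the single-shot variance is at most $3+o(1)$. The bias exponent and the threshold $\gamma=2$ are optimal.
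\end{abstract}

\maketitle

\section{Introduction}

The fidelity with a stabilizer state is a standard figure of merit in quantum error correction and in experiments on multipartite entanglement. Classical shadows estimate many such fidelities from one data set, with the targets chosen after the experiment~\cite{HKP}. The original scheme uses global random Clifford circuits, and much effort has gone into lowering their depth. Logarithmic-depth alternatives include brickwork circuits~\cite{Bertoni}, overlapping random blocks~\cite{Schuster,Cho} and circuits for mutually unbiased bases~\cite{Yang}. Another line of work uses only commuting $CZ$ gates for entanglement, as in equatorial and phase shadows~\cite{Park,Phase}.

Zhang \emph{et al.}~\cite{SPS} combined phase shadows with the sparse interaction graphs of Bremner, Montanaro and Shepherd~\cite{BMS}. Their \emph{shallow phase shadow} (SPS) protocol takes data on both the state and its Hadamard transform, and it runs in constant depth with mid-circuit measurements. The protocol is simple, but its analysis is long. The bias bound passes through two expansions of the second moment, a bound on the joint Pauli-weight distribution of a stabilizer group, and four weight regimes with tuned numerical constants. The variance bound needs a separate decomposition of the third moment into ten types of local blocks, and it is only sub-exponential. Related work~\cite{Designs} obtains bounded variance after adding a layer of random single-qubit Clifford gates, again through ten block types and a case analysis. This leads us to ask: \textit{is there one short argument that controls both the bias and the variance of SPS as it stands?}

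We give such an argument. For a fixed circuit, the estimator is the outcome of measuring a single observable, which depends on the circuit only through explicit signs. The average of a product of these signs is governed by the number of anticommuting pairs in a list of $n$ small Pauli operators. Lists of one-qubit operators describe the bias, lists of two-qubit operators describe the variance, and the same count handles both.

\section{Overview of main results}

The result of Ref.~\cite{SPS} that we reprove is the following.

\begin{theorem}[Constant-depth shadow estimation, informal]\label{th:depth}
Fix $\epsilon\in(0,1)$. The sparsity of SPS can be chosen so that every stabilizer-state fidelity is estimated with bias at most $\epsilon$, while with high probability the sampled circuit has two all-to-all implementations:
\begin{itemize}
\item one of depth $O(1)$ with $O(n\log(n/\epsilon))$ auxiliary qubits,
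\item one of depth $O(\log(n/\epsilon))$ with no auxiliary qubits.
\end{itemize}
\end{theorem}

Appendix~\ref{ap:depth} proves the formal version with the constants of Ref.~\cite{SPS}. The difficult ingredient is the performance guarantee, Theorem~2 of that work. It asserts, for sparsity parameter $\gamma>3$, that the estimator $\of$ has sub-exponential variance and that
\begin{equation}\label{eq:old}
\Bias(\of)\le(4n^2+2n)\,n^{-0.4\gamma}+\mathrm{negl}(n),
\end{equation}
where $\mathrm{negl}(n)$ decays faster than every inverse polynomial. Our Theorem~\ref{th:main} contains both assertions. It also replaces the sub-exponential variance by a constant, and it gives vanishing bias for all $\gamma>2$, whereas the right side of Eq.~\eqref{eq:old} vanishes only for $\gamma>5$. Besides basic linear algebra and facts about Pauli and Clifford operators, its proof uses only Hoeffding's bound for fair coins.

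The protocol, the second-look principle and the implementation strategy are due to Ref.~\cite{SPS}. Our counting argument is close to the Fourier approach to moments of random matrices over finite rings~\cite{Wood}. In particular, separating frequently occurring values from rare ones appears in the work of Lee~\cite{Lee} on the $\ln n/n$ threshold, which Jung, Lee and Yu~\cite{JLY} extended to symmetric matrices. We use no result from these papers.

Section~\ref{sec:ensemble} describes the circuits and states the counting lemma. Section~\ref{sec:protocol} states the operator identity and the performance guarantee, which is proved in full in Appendix~\ref{ap:main}.

\section{Circuit ensemble and implementation}\label{sec:ensemble}

\subsection{Sign averages in the sparse Clifford-IQP ensemble}

Let $A$ be a random symmetric $n\times n$ binary matrix whose entries on and above the diagonal are independent. Diagonal entries are fair bits, and off-diagonal entries equal $1$ with probability $p=\gamma\ln n/n$. The measurement circuit is
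\begin{equation}
U=H^{\otimes n}\prod_i S_i^{A_{ii}}\prod_{i<j}CZ_{ij}^{A_{ij}} .
\end{equation}
We assume $p\le1/2$, as is the case for fixed $\gamma$ and large $n$. We put $q=1-2p$, so that $0\le q\le n^{-2\gamma/n}$, and use the convention $0^0=1$.

Consider two $k$-tuples $\bu=(u_1,\dots,u_k)$ and $\bw=(w_1,\dots,w_k)$ of vectors in $\F^n$. To each site $i$ we attach the $k$-qubit Pauli operator
\[
P_i=\bigotimes_{t=1}^k X^{u_{t,i}}Z^{w_{t,i}},
\]
taken up to phase. Let $N=N(\bu,\bw)$ be the number of pairs $i<j$ for which $P_i$ and $P_j$ anticommute. Over $\F$ we have
\begin{equation}\label{eq:coeff}
\sum_t u_t^{T}Aw_t=\sum_iA_{ii}\sum_tu_{t,i}w_{t,i}
+\sum_{i<j}A_{ij}\sum_t(u_{t,i}w_{t,j}+u_{t,j}w_{t,i}),
\end{equation}
and the coefficient of $A_{ij}$ is $1$ exactly when $P_i$ and $P_j$ anticommute. Since $\E(-1)^{A_{ii}}=0$ and $\E(-1)^{A_{ij}}=q$, independence gives
\begin{equation}\label{eq:chi}
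\chi(\bu,\bw):=\E\prod_{t=1}^k(-1)^{u_t^{T}Aw_t}=
\begin{cases}
q^{N}&\text{if every $A_{ii}$ has coefficient $0$ in Eq.~\eqref{eq:coeff}},\\
0&\text{otherwise}.
\end{cases}
\end{equation}

The next lemma is the only asymptotic estimate needed for the bias and the variance. From now on, a bound containing $e^{-\Omega(n)}$ holds for $n\ge n_0$ with that term replaced by $e^{-cn}$, where $c>0$ and $n_0$ depend only on $\theta$.

\begin{lemma}[Counting anticommuting pairs]\label{lem:count}
Fix $\theta\in(0,1/2)$ and let $\gamma\ge1/\theta$. For $k\in\{1,2\}$ and every subspace $W\subseteq\F^n$ of dimension at least $n/2$,
\begin{equation}
\Sigma_k(W):=\frac1{|W|^k}\sum_{\substack{\bu,\bw\in W^k\\ N(\bu,\bw)>0}}q^{N(\bu,\bw)}
\le C_k\,n^{1-\theta\gamma}+e^{-\Omega(n)},
\end{equation}
where $C_1=6$ and $C_2=300$.
\end{lemma}

The proof is in Appendix~\ref{ap:count}. The idea is that, unless $q^N$ is negligible, a change of basis makes almost all the $P_i$ of $X$ type. Each exceptional site then anticommutes with at least about $n/4$ others, so it costs a factor of about $n^{-\gamma/2}$.

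\subsection{Constant-depth synthesis and cost}

Let $G$ be the graph whose edges are the sampled $CZ$ gates. We write $|E|$ for its number of edges and $\Delta$ for its maximum degree.

\begin{prop}[Cost of a sampled circuit]\label{prop:circuit}
Applying $U$ and measuring in the computational basis can be realized in constant depth with mid-circuit measurements, classical feedforward and at most $3|E|$ auxiliary qubits. Without auxiliary qubits, two-qubit depth $\Delta+1$ suffices.
\end{prop}

This is the implementation of Ref.~\cite{SPS}, which rests on known GHZ encodings~\cite{Paletta,Buhrman,Zi}. We include a construction in Appendix~\ref{ap:depth} for completeness.

\section{Analysis of the shallow phase shadow protocol}\label{sec:protocol}

\subsection{The estimator as an observable}

Let $\rho$ be an arbitrary $n$-qubit state and let $O=\ket\psi\bra\psi$ be a stabilizer state. Write $O_{x,y}=\bra xO\ket y$, and split $O=O_d+O_f$ into its diagonal and off-diagonal parts. The protocol estimates $\tr(\rho O_d)$ by measuring $\rho$ in the computational basis and reporting $O_{b,b}$ on outcome $b$. This estimator is unbiased and lies in $[0,1]$, so it needs no further analysis.

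For the off-diagonal part, the protocol applies a random $U$ before measuring. The outcome $b$ has probability $\tr(\rho\Phi_{U,b})$, where $\Phi_{U,b}=U^\dagger\ket b\bra bU$. The single-shot estimator and its bias are
\begin{equation}
\of(U,b)=2^n\tr(O\Phi_{U,b})-1,\qquad \Bias(\of)=\bigl|\E\,\of-\tr(\rho O_f)\bigr| .
\end{equation}

\begin{lemma}[The measured observable]\label{lem:obs}
For $u,w\in\F^n$, define $T_{u,w}\ket x=O_{x+w+u,\,x+w}\ket{x+u}$. Then, for every $A$,
\begin{equation}\label{eq:obs}
\sum_b\of(U,b)\,\Phi_{U,b}=O_f+R,\qquad R:=\sum_{u\ne0,\ w\ne0}(-1)^{u^{T}Aw}\,T_{u,w}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{ap:obs}. The left side of Eq.~\eqref{eq:obs} is a spectral decomposition. Hence $R$ is Hermitian, and
\begin{equation}\label{eq:moments}
\E\bigl[\of^{\,k}\bigr]=\tr\bigl(\rho\;\E[(O_f+R)^k]\bigr).
\end{equation}

\subsection{The role of the two-track measurement}

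SPS collects data on both $\rho$ and $H^{\otimes n}\rho H^{\otimes n}$. Let $[C\,|\,C']$ be the binary matrix of the $X$ and $Z$ parts of $n$ independent stabilizers of $\ket\psi$. Conjugation by $H^{\otimes n}$ swaps the two blocks, and $\operatorname{rank}C+\operatorname{rank}C'\ge n$. The \emph{second-look principle} selects, in post-processing, the track whose $X$ block has the larger rank. We let $(\rho,O)$ denote the pair on the selected track and $V\subseteq\F^n$ the row space of its $X$ block.

All we need from this rule is that, for some $x_*\in\F^n$,
\begin{equation}\label{eq:flat}
\dim V\ge n/2,\qquad
|O_{x,y}|=\begin{cases}1/|V|&\text{if }x,y\in x_*+V,\\0&\text{otherwise.}\end{cases}
\end{equation}
The second statement is the familiar flatness of stabilizer states~\cite{Dehaene}. To see it, note that a stabilizer with $X$ part $v$ forces $|\psi_{x+v}|=|\psi_x|$. Also, $O$ is the average of its stabilizers, so $\psi_x\overline{\psi_y}=0$ unless $x+y\in V$.

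\subsection{Guarantees and limitations}

\begin{theorem}[Bias and variance of shallow phase shadows]\label{th:main}
Fix $\theta\in(0,1/2)$ and let $\gamma\ge1/\theta$. For every state $\rho$ and every stabilizer-state observable $O$, the estimator on the selected track satisfies
\begin{align}
\Bias(\of)&\le12\,n^{1-\theta\gamma}+e^{-\Omega(n)},\label{eq:bias}\\
\Var(\of)&\le3+1224\,n^{1-\theta\gamma}+e^{-\Omega(n)}.\label{eq:var}
\end{align}
\end{theorem}

For $\gamma>3$ we may take $\theta=0.4$. Since $12n\le4n^2+2n$ for $n\ge3$, this gives Eq.~\eqref{eq:old}, with the finitely many $n<n_0$ absorbed into $\mathrm{negl}(n)$. The variance is $3+o(1)$ and in particular sub-exponential. This recovers Theorem~2 of Ref.~\cite{SPS} in full.

We outline the proof, which is given in Appendix~\ref{ap:final}. By Eq.~\eqref{eq:moments}, it is enough to bound the norms of $\E R$ and $\E R^2$, and we bound them by their absolute column sums. By flatness, these are controlled by the sums in Lemma~\ref{lem:count} together with the terms that have $N=0$. The latter contribute nothing to $\E R$ and at most $2$ to $\E R^2$.

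For fixed $\gamma>2$, letting $\theta$ approach $1/2$ bounds the bias by $n^{1-\gamma/2+o(1)}$. This exponent cannot be improved.

\begin{prop}[Optimality of the bias exponent]\label{prop:sharp}
Fix $\gamma>0$, let $n$ be even, and let $\rho=O$ be the projector onto $\ket+^{\otimes n/2}\ket0^{\otimes n/2}$. On either track,
\[
\Bias(\of)\ge\bigl(\tfrac14-o(1)\bigr)\,n^{1-\gamma/2}.
\]
\end{prop}

The calculation is in Appendix~\ref{ap:sharp}. Thus, for fixed $\gamma$, the worst-case bias tends to zero if and only if $\gamma>2$.

\section{Discussion}

We have shown that the bias and the variance of shallow phase shadows are the cases $k=1$ and $k=2$ of one count. The bounded variance also makes the unmodified protocol provably sample-efficient. By the median-of-means bound~\cite{HKP}, $O(\epsilon^{-2}\log(M/\delta))$ copies estimate $M$ stabilizer fidelities to within $\epsilon$ plus the bias, with probability at least $1-\delta$.

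Our proof never uses the phases of the target, so Theorem~\ref{th:main} holds for every pure state satisfying Eq.~\eqref{eq:flat}. This includes hypergraph states, although the estimator may then be hard to compute. Like the negligible term in Ref.~\cite{SPS}, our remainder is asymptotic. It would be useful to have bounds that are numerically tight for tens of qubits.

\begin{thebibliography}{99}
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{Bertoni} C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert, and H. Pashayan, Shallow shadows: Expectation estimation using low-depth random Clifford circuits, Phys. Rev. Lett. \textbf{133}, 020602 (2024).
\bibitem{Schuster} T. Schuster, J. Haferkamp, and H.-Y. Huang, Random unitaries in extremely low depth, Science \textbf{389}, 92 (2025).
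\bibitem{Cho} G. Cho, C. Oh, and D. Kim, Quantum state learning beyond approximate unitary designs, arXiv:2609.39994.
\bibitem{Yang} Z. Yang and H. Zhu, Ancilla-free log-depth circuits for mutually unbiased bases and classical shadows, arXiv:2612.23172.
\bibitem{Park} G. Park, Y. S. Teo, and H. Jeong, Resource-efficient shadow tomography using equatorial stabilizer measurements, Phys. Rev. Res. \textbf{7}, 033097 (2025).
\bibitem{Phase} Q. Zhang, D. Qin, Z. You, F. Xu, J. Eisert, and Y. Zhou, Phase shadow: A noise-tolerant path to global quantum property estimation, arXiv:2507.13237.
\bibitem{SPS} Q. Zhang, Z. You, D. Qin, X. Li, J. Eisert, and Y. Zhou, Constant-depth global shadow estimation, arXiv:2609.10408.
\bibitem{BMS} M. J. Bremner, A. Montanaro, and D. J. Shepherd, Achieving quantum supremacy with sparse and noisy commuting quantum computations, Quantum \textbf{1}, 8 (2017).
\bibitem{Designs} Q. Zhang, J. Chen, Z. You, and Y. Zhou, Ultra-precise quantum projective designs in constant depth, arXiv:2609.03925.
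\bibitem{Wood} M. M. Wood, The distribution of sandpile groups of random graphs, J. Amer. Math. Soc. \textbf{30}, 915 (2017).
\bibitem{Lee} J. Lee, Sharp threshold for universality of cokernels of random matrices over finite fields, arXiv:2511.13070.
\bibitem{JLY} J. Jung, J. Lee, and M. Yu, Sharp threshold for universality of cokernels of classical random matrix models over the $p$-adic integers, arXiv:2603.12879.
\bibitem{Paletta} L. Paletta, A. Leverrier, A. Sarlette, M. Mirrahimi, and C. Vuillot, Robust sparse IQP sampling in constant depth, Quantum \textbf{8}, 1337 (2024).
\bibitem{Buhrman} H. Buhrman, M. Folkertsma, B. Loff, and N. M. P. Neumann, State preparation by shallow circuits using feed forward, Quantum \textbf{8}, 1552 (2024).
\bibitem{Zi} W. Zi, J. Nie, and X. Sun, Constant-depth quantum circuits for arbitrary quantum state preparation via measurement and feedback, arXiv:2503.16208.
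\bibitem{Dehaene} J. Dehaene and B. De Moor, Clifford group, stabilizer states, and linear and quadratic operations over GF(2), Phys. Rev. A \textbf{68}, 042318 (2003).
\bibitem{Vizing} V. G. Vizing, On an estimate of the chromatic class of a $p$-graph, Diskret. Analiz \textbf{3}, 25 (1964).
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:depth}}\label{ap:depth}

We first construct the circuits and then choose $\gamma$ by means of Theorem~\ref{th:main}.

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
By Vizing's theorem~\cite{Vizing}, the edges of a simple graph of maximum degree $\Delta$ split into at most $\Delta+1$ matchings. Each matching is one layer of $CZ$ gates, which proves the second claim.

For the first claim, give a data qubit of degree $d$ a chain of $\lfloor d/2\rfloor$ three-qubit GHZ states. This uses at most $3|E|$ auxiliary qubits in total. In the computational basis, let $r_0$ be the data bit and let block $l$ hold $r_lr_lr_l$. In one layer, apply a CNOT to the first qubit of each block, controlled by the last qubit of the preceding block, or by the data qubit when $l=1$. Measuring the targets gives $m_l=r_{l-1}+r_l$, and every outcome string has the same amplitude for both values of $r_0$. Flip the two remaining qubits of block $l$ if $m_1+\dots+m_l$ is odd. This leaves $1+2\lfloor d/2\rfloor\ge d$ coherent copies of $r_0$.

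Now apply the $S$ gates to the data qubits, and apply all $CZ$ gates at once on distinct copies. Measure every copy in the $X$ basis, and let $b_i$ be the parity of the outcomes belonging to qubit $i$. Since $\bra\beta H^{\otimes m}\ket{r\cdots r}=2^{-m/2}(-1)^{r(\beta_1+\dots+\beta_m)}$, the string $b$ has the required distribution.
\end{proof}

\begin{theorem}[Constant-depth shadow estimation, formal]
Fix $\epsilon\in(0,1)$, and put $L=\ln(6n^2/\epsilon)$ and $\gamma=2.5L/\ln n$. For all sufficiently large $n$, SPS has bias at most $\epsilon$ for every state and every stabilizer-state observable. The sampled circuit can be implemented
\begin{itemize}
\item in constant depth with at most $7.5\,nL$ auxiliary qubits, with probability at least $1-e^{-5(n-1)L/12}$,
\item in two-qubit depth at most $5L$ with no auxiliary qubits, with probability at least $1-\sqrt\epsilon\,n^{-1/4}$.
\end{itemize}
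\end{theorem}

\begin{proof}
Theorem~\ref{th:main} with $\theta=0.4$ bounds the bias by $2\epsilon/n+e^{-\Omega(n)}$, which is at most $\epsilon$ for large $n$.

A binomial variable $B$ with mean at most $\mu$ has $\E2^B\le e^\mu$. By Markov's inequality, $\Pr[B\ge2\mu-a]\le2^a(e/4)^\mu\le2^ae^{-\mu/3}$. Note that $np=2.5L$. We apply this bound to $|E|$ with $\mu=1.25(n-1)L$ and $a=0$, and to each degree with $\mu=2.5L$ and $a=1$. This gives
\[
\Pr\bigl[3|E|\ge7.5\,nL\bigr]\le e^{-5(n-1)L/12},\qquad
\Pr[\Delta+1\ge5L]\le2n\Bigl(\frac{\epsilon}{6n^2}\Bigr)^{5/6}\le\sqrt\epsilon\,n^{-1/4}.
\]
Proposition~\ref{prop:circuit} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

We prove the two lemmas and then combine them.

\subsection{Proof of Lemma~\ref{lem:count}}\label{ap:count}

Put $s=n/(\ln n)^{1/3}$. The terms with $N\ge s^2$ contribute at most
\[
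2^{kn}q^{s^2}\le2^{kn}e^{-2\gamma n(\ln n)^{1/3}}=e^{-\Omega(n)}
\]
to $\Sigma_k(W)$. In every other term, the Pauli operators that occur at least $s$ times among $P_1,\dots,P_n$ commute pairwise. They therefore lie in one of the $c_k$ maximal commuting sets of $k$-qubit Pauli operators, where $c_1=3$ and $c_2=15$.

For each of these sets, fix a $k$-qubit Clifford unitary that maps it onto $\{\id,X\}^{\otimes k}$ up to phases. Conjugating all the $P_i$ by this unitary replaces $u_1,\dots,u_k,w_1,\dots,w_k$ by linear combinations of them, in an invertible way. It is thus a bijection of $W^{2k}$, and it preserves $N$. After the conjugation, the set
\[
J=J(\bw):=\{i:\ w_{t,i}=1\text{ for some }t\}
\]
contains only sites whose Pauli operator occurs fewer than $s$ times, so $|J|\le4^ks$. Also $J\ne\emptyset$, because $N>0$. Hence the terms with $0<N<s^2$ contribute at most
\begin{equation}\label{eq:reduced}
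c_k\sum_{\bw:\ 1\le|J|\le4^ks}\E_{\bu}\,q^{N(\bu,\bw)},
\end{equation}
where $\bu$ is uniform in $W^k$ and we let $\bw$ range over all of $(\F^n)^k$. There are $\binom n\ell(2^k-1)^\ell$ tuples $\bw$ with $|J|=\ell$. Since $s=o(n)$, the sum has $e^{o(n)}$ terms.

Fix $\eta\in(\theta,1/2)$. Call $\bu$ \emph{good} if each of the $2^k-1$ nontrivial linear combinations of $u_1,\dots,u_k$ has Hamming weight at least $\eta n/2$. Each combination is uniform in $W$, so its entries at the $m=\dim W\ge n/2$ pivot positions of $W$ are independent fair bits. By Hoeffding's inequality~\cite{Hoeffding}, these bits sum to less than $\eta m$ with probability at most $e^{-2(1/2-\eta)^2m}$. The tuples $\bu$ that are not good therefore contribute $e^{o(n)}e^{-\Omega(n)}=e^{-\Omega(n)}$ to Eq.~\eqref{eq:reduced}.

Let $\bu$ be good and let $i\in J$. For $j\notin J$, the operators $P_i$ and $P_j$ anticommute exactly when the $j$th entry of the nontrivial combination $\sum_tw_{t,i}u_t$ is $1$. For large $n$ there are at least $\eta n/2-|J|\ge\theta n/2$ such $j$. Thus $N\ge|J|\theta n/2$, and $q^N\le n^{-\theta\gamma|J|}$. Writing $y=n^{1-\theta\gamma}\le1$, the good tuples contribute at most
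\[
c_k\sum_{\ell\ge1}\binom n\ell(2^k-1)^\ell\,n^{-\theta\gamma\ell}
\le c_k\bigl(e^{(2^k-1)y}-1\bigr)
\le c_k\bigl(e^{2^k-1}-1\bigr)y\le C_k\,y ,
\]
where the second inequality follows from convexity. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:obs}}\label{ap:obs}

Every operator $M$ satisfies the dephasing identity $2^n\sum_b\bra bM\ket b\,\ket b\bra b=\sum_wZ^wMZ^w$. The conjugation rules for $H$, $S$ and $CZ$ show that $U^\dagger Z^wU$ equals $Z^{Aw}X^w$ up to a phase. Taking $M=UOU^\dagger$ and conjugating back gives
\[
2^n\sum_b\tr(O\Phi_{U,b})\,\Phi_{U,b}
=\sum_wZ^{Aw}X^w\,O\,X^wZ^{Aw}
=\sum_{u,w}(-1)^{u^{T}Aw}\,T_{u,w},
\]
where the last equality follows by comparing the $(x+u,x)$ entries. The terms with $u=0$ sum to $\tr(O)\id=\id$. The terms with $w=0$ and $u\ne0$ sum to $O_f$. Subtracting $\id=\sum_b\Phi_{U,b}$ proves the lemma. \hfill$\square$

\subsection{Estimation bias and variance}\label{ap:final}

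For $k\in\{1,2\}$, Eqs.~\eqref{eq:chi} and~\eqref{eq:obs} give
\[
\E R^k=\sum_{\bu,\bw}\chi(\bu,\bw)\,T_{u_k,w_k}\cdots T_{u_1,w_1},
\]
where all $u_t$ and $w_t$ are nonzero. This matrix is Hermitian, so its operator norm is at most its largest absolute column sum.

Fix a column $x$ and put $a=x+x_*$. By Eq.~\eqref{eq:flat}, $T_{u,w}\ket x$ vanishes unless $u\in V$ and $w\in a+V$. In that case it equals $|V|^{-1}\ket{x+u}$ up to a phase. Since $x+u$ lies in the same coset of $V$ as $x$, the same conditions apply to a second factor. The absolute sum of column $x$ is therefore at most
\begin{equation}\label{eq:column}
\frac1{|V|^k}\sum_{\substack{u_1,\dots,u_k\in V\setminus\{0\}\\ w_1,\dots,w_k\in(a+V)\setminus\{0\}}}\chi(\bu,\bw).
\end{equation}
All these vectors lie in the subspace $W=V\cup(a+V)$, which has $\dim W\ge n/2$ and $|W|\le2|V|$. The terms with $N>0$ thus contribute at most $2^k\Sigma_k(W)$.

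A term with $N=0$ is nonzero only if all coefficients in Eq.~\eqref{eq:coeff} vanish. These are also the coefficients of the polynomial
\[
\sum_{t=1}^k(u_t\cdot z)(w_t\cdot z)\in\F[z_1,\dots,z_n].
\]
For $k=1$ this polynomial is a product of two nonzero linear forms, so it is nonzero. For $k=2$, unique factorization shows that it is zero only if $(u_2,w_2)$ equals $(u_1,w_1)$ or $(w_1,u_1)$. There are at most $2|V|^2$ such terms, and they contribute at most $2$ to Eq.~\eqref{eq:column}. Lemma~\ref{lem:count} now yields
\[
\|\E R\|\le12\,n^{1-\theta\gamma}+e^{-\Omega(n)},\qquad
\|\E R^2\|\le2+1200\,n^{1-\theta\gamma}+e^{-\Omega(n)}.
\]

Finally, $\|O_f\|\le1$, because both $O$ and $O_d$ lie between $0$ and $\id$. By Eq.~\eqref{eq:moments},
\[
\Bias(\of)=|\tr(\rho\,\E R)|\le\|\E R\|,\qquad
\Var(\of)\le\bigl\|\E[(O_f+R)^2]\bigr\|\le1+2\|\E R\|+\|\E R^2\| .
\]
This proves Eqs.~\eqref{eq:bias} and~\eqref{eq:var}. \hfill$\square$

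\section{Proof of Proposition~\ref{prop:sharp}}\label{ap:sharp}

The two tracks differ by a permutation of the qubits, so it suffices to treat the first. Put $m=n/2$, so that $V=\F^m\times\{0\}$. Then $\tr(\rho T_{u,w})=2^{-m}$ if $u,w\in V$, and it is zero otherwise. By Eq.~\eqref{eq:chi}, $\chi(u,w)=q^{|u||w|}$ when $u$ and $w$ have disjoint supports, where $|\cdot|$ is the Hamming weight, and $\chi(u,w)=0$ otherwise. Keeping only the terms with $|u|=1$ and using $1+q=2(1-p)$, we find
\begin{align*}
\Bias(\of)=2^{-m}\sum_{u,w\in V\setminus\{0\}}\chi(u,w)
&\ge m\,2^{-m}\bigl[(1+q)^{m-1}-1\bigr]\\
&=\frac n4(1-p)^{m-1}-m\,2^{-m}.
\end{align*}
For fixed $\gamma$ we have $(1-p)^{m-1}=(1+o(1))\,n^{-\gamma/2}$, and the claim follows. \hfill$\square$

\end{document}
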